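\documentclass[letterpaper, 10pt, conference]{ieeeconf}

\usepackage[nocompress]{cite}
\usepackage{amsmath}
\usepackage{amsfonts}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand*{\tran}{^{\mathsf{T}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\ud}{\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{im}

\begin{document}

\title{\LARGE \bf Finsler Control Contraction Metrics Require\\
Every Symmetric Minkowski Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finsler Control Contraction Metrics (CCMs) may use arbitrary strictly convex
$C^1$ norms, but a practical search covers only a restricted family. We show
that no symmetric, smooth, strongly convex norm can be left out, and neither can
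any $p$-norm with $1<p<\infty$. For each such norm we construct a smooth system
that has a complete Finsler CCM, and all of whose CCMs reduce to a function of
that norm on the unactuated directions at the origin, where the input matrix
drops rank. We also give a polynomial system in four states that has a Finsler
CCM but no polynomial or semialgebraic one, of any degree or rate, even on a
bounded region. For complete, homogeneous CCMs, continuous differentiability
suffices for exponential tracking, and requiring more smoothness excludes some
systems.
\end{abstract}

\section{Introduction}\label{intro}

Contraction analysis deduces the convergence of trajectories from the decay of
infinitesimal displacements \cite{Lohmiller1998}. Manchester and Slotine
\cite{Manchester2017} turned it into a design method. A Control Contraction
Metric (CCM) is a Riemannian metric in which every displacement orthogonal to
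the actuated directions shrinks. It leads to a tracking controller, and it can
be sought by sum-of-squares programming.

Chaffey and Manchester \cite{Chaffey2018} extended the method to the
Finsler-Lyapunov functions of Forni and Sepulchre \cite{Forni2014}, in order to
admit metrics such as $p$-norms. Their main theorem assumes a smooth metric, and
they leave both this restriction and the search for non-Riemannian metrics to
future work. Both issues depend on how much of Finsler geometry is needed. One
would hope that some convenient family, such as the polynomial norms, contains a
CCM whenever one exists.

Lyapunov theory encourages this hope. For exponentially stable linear switched
systems, polynomial Lyapunov functions always exist \cite{Blanchini1999}, and
any family of norms that is dense among all norms will do \cite{Mason2022}. The
known lower bounds say that no single degree serves all systems
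\cite{Mason2006, Ahmadi2016, Mason2022}. A sufficiently smooth, exponentially
stable nonlinear system has a polynomial Lyapunov function on bounded regions
\cite{Peet2009}. The degree may be exponentially large \cite{Zhao2026}, but
examples of nonexistence rely on behaviour at infinity or on slower convergence
\cite{Ahmadi2011, Liu2026, Zhao2026}. Rosier and Sontag \cite{Rosier2000} found
gaps between smoothness classes of storage functions. For control-affine systems
those gaps close if an arbitrarily small loss of gain is accepted.

Our main result is that CCMs behave in the opposite way. For every symmetric
Minkowski norm, and every $p$-norm with $1<p<\infty$, there is a system that has
a Finsler CCM and for which that norm is compulsory. At the origin, and modulo
the actuated directions, every CCM of the system is an increasing function of
the given norm. Approximating the norm does not help, and neither does lowering
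the rate. Hence the generality of \cite{Chaffey2018} cannot be reduced to any
family that omits one of these norms. In particular, a search over polynomial
metrics can fail at every degree, and we show that this happens for a polynomial
system on a bounded region. Our systems have an input matrix that drops rank, as
\cite{Chaffey2018} permits, and they satisfy the integrability bound imposed
there.

The closest earlier argument we know is that of Mason, Chitour and Sigalotti
\cite[Th.~4.2]{Mason2022}, who force a limit of Lyapunov functions to be
constant along a periodic orbit of a marginally stable system. Here no limit or
marginal stability is needed. The CCM condition holds for all inputs, so it
contains an equality, and we propagate that equality along abnormal extremals
\cite{Agrachev2004} of the input vector fields.

Section~\ref{notation} fixes definitions, and Section~\ref{tracking} shows that
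a complete, homogeneous $C^1$ metric is enough for tracking. The main theorem is
stated and proved in Section~\ref{main}, and the polynomial system appears in
Section~\ref{poly}. Section~\ref{killing} shows, by contrast, that polynomial
norms can replace smooth symmetric metrics on bounded regions when the input
fields are Killing. Section~\ref{conclusions} concludes.

\section{Notation and Preliminaries}\label{notation}

We study systems
\begin{equation}
\dot x = f(x) + B(x)u, \qquad x\in\R^n,\ u\in\R^m, \label{dynamics}
\end{equation}
with $f$ and $B$ smooth, that is, $C^\infty$. The columns of $B$ are
$b_1,\dots,b_m$. The differential dynamics are
$\dot\delta = A\delta + B\delta_u$, where $A = Df+\sum_i u_i Db_i$. Covectors
are rows, and $|\cdot|$ is the Euclidean norm of a vector or matrix. The Lie
bracket is $[a,b]=Db\,a-Da\,b$. For a function $V(x,\delta)$ and a vector field
$b$, put
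\[
\Lie_b V = V_x b + V_\delta\, Db\,\delta ,
\]
and let $\Lie_B V$ be the row with entries $\Lie_{b_i}V$. On differential forms,
$\Lie_b$ is the usual Lie derivative.

\begin{definition}[Candidate \cite{Forni2014, Chaffey2018}]
A \emph{Finsler structure} $F(x,\delta)$ is positive and $C^1$ for
$\delta\neq0$, is positively homogeneous of degree one in $\delta$, and has
strictly convex unit balls. A \emph{candidate} is a $C^1$ function $V$ with
$c_1F^q\leq V\leq c_2F^q$ for some Finsler structure $F$, some $c_1,c_2>0$ and
some $q\geq1$.
\end{definition}

A candidate need not be convex, homogeneous or symmetric. The distance $d$ of
$F$ is the infimum of the lengths of paths, and $F$ is \emph{complete} if the
balls $\{d(x_0,\cdot)\leq L\}$ are compact.

The main theorem of \cite{Chaffey2018} has two hypotheses besides smoothness.
The first is that, for all $x$, $u$ and $\delta\neq0$,
\begin{equation}
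V_\delta B=0 \implies \Lie_fV+(\Lie_BV)u<-\alpha(V), \label{ccm}
\end{equation}
where $\alpha\geq0$. The second, introduced in \cite{Manchester2017b}, is that
on each compact set of pairs $(x,\delta)$ with $\delta\neq0$ there is a constant
$C$ with
\begin{equation}
|\Lie_BV|\leq C\,|V_\delta B|^2. \label{ratio}
\end{equation}
We use a weak notion for our negative results and a strong one for our positive
results.

\begin{definition}[CCM]
A \emph{CCM} on an open set $\mathcal O$ is a candidate satisfying (\ref{ccm})
with $\alpha=0$ for $x\in\mathcal O$. If no set is named, $\mathcal O=\R^n$. A
CCM is \emph{admissible with rate $\lambda>0$} if $V=F^2/2$ for a complete
Finsler structure $F$, (\ref{ccm}) holds with $\alpha(V)=2\lambda V$, and
(\ref{ratio}) holds.
\end{definition}

For a smooth function $\phi(x)$ we have
\begin{equation}
\Lie_{\phi b}V=\phi\,\Lie_bV+(V_\delta b)\,\ud\phi(\delta). \label{product}
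\end{equation}
Since $u$ is unrestricted, (\ref{ccm}) and (\ref{product}) give
\begin{equation}
V_\delta B=0,\ \delta\neq0 \implies \Lie_bV=0 \label{equality}
\end{equation}
whenever $b$ is a combination of the $b_i$ with smooth coefficients. It follows
that (\ref{ccm}) is unaffected by a smooth, invertible change of inputs
$u=\beta(x)u'$. The bound (\ref{ratio}) can be affected, contrary to
\cite[Th.~6]{Manchester2017b}: compare $b=(1,0)$ with $b=(e^{x_2},0)$ for
$V=|\delta|^2$. We therefore verify it for a specified choice of inputs.

All norms below are symmetric. A \emph{Minkowski norm} is a norm whose square is
smooth, with positive definite Hessian, away from zero. Its dual is also a
Minkowski norm \cite{Bao2000}. We use the Tarski-Seidenberg theorem, that
projections of semialgebraic sets are semialgebraic \cite{Bochnak1998}.

\section{Tracking with a $C^1$ Metric}\label{tracking}

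We first check that admissible CCMs certify tracking, although they need not be
smooth. The controller is the path integral of
\cite{Manchester2017, Chaffey2018}. The explicit differential feedback used
there is replaced by a partition of unity, as in \cite{Artstein1983}.

\begin{proposition}\label{PROP1}
Suppose (\ref{dynamics}) has an admissible CCM with rate $\lambda$. Let
$(x^*,u^*)$ be a trajectory on $[0,\infty)$ with $u^*$ locally bounded, and let
$c:[0,1]\to\R^n$ be a $C^1$ path of length $L$ from $x^*(0)$ to $x(0)$. Then
there is an input, depending causally on $u^*$, for which
\[
d(x^*(t),x(t))\leq e^{-\lambda t}L \qquad\text{for all } t\geq0 .
\]
\end{proposition}

\begin{proof}
For $|\delta|=1$, put $h=V_\delta B$ and $a=\Lie_fV+(\Lie_BV)u+2\lambda V$. By
(\ref{ccm}), (\ref{ratio}) and compactness, there is a continuous $C(x)>0$ with
$a<C(x)(1+|u|)|h|$. Hence the inequalities
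\[
a+h\kappa<0,\qquad |\kappa|<2C(x)(1+|u|)
\]
have a solution $\kappa\in\R^m$ at each point. They are open in $(x,\delta,u)$
and convex in $\kappa$, so a partition of unity gives a smooth solution
$\kappa(x,\delta,u)$. Extend it positively homogeneously in $\delta$. The
extension is locally Lipschitz, including at $\delta=0$.

Fix $\tau>0$. Consider the open set of pairs $(s,u)$ in
$[0,1]\times L^\infty[0,\tau]$ for which the solution $x$ of (\ref{dynamics})
from $c(s)$ exists on $[0,\tau]$. For such a pair, solve
\[
\dot\delta=A\delta+B\kappa(x,\delta,u),\qquad \delta(0)=c'(s),
\]
and put $\mathcal K(s,u)=\kappa(x,\delta,u)\in L^\infty[0,\tau]$. By Gronwall's
inequality, $\mathcal K$ is continuous and is locally Lipschitz in $u$. So
$\partial_su^s=\mathcal K(s,u^s)$, $u^0=u^*$, has a unique maximal solution.

Let $x^s,\delta^s$ be the corresponding curves. Then $\partial_sx^s=\delta^s$,
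as both solve the same linear equation. The choice of $\kappa$ gives
\begin{equation}
F(x^s(t),\delta^s(t))\leq e^{-\lambda t}F(c(s),c'(s)). \label{decay}
\end{equation}
By completeness, all $x^s(t)$ lie in one compact set, and the $\delta^s(t)$ are
bounded. Thus $\|\partial_su^s\|_\infty\leq C'(1+\|u^s\|_\infty)$, and $u^s$
converges at the end of its interval of existence. The trajectory of the limit
stays in the same compact set, so the solution extends to $s=1$.

By uniqueness, the inputs $u^1$ obtained for different $\tau$ agree, and they
are causal. Integrating (\ref{decay}) over $s$ gives the estimate.
\end{proof}

\section{Systems with a Prescribed Metric}\label{main}

Let $k\geq2$. Our state is a $k\times k$ matrix $x=(z,\sigma)$, with first
column $z$ and remaining columns $\sigma=(\sigma_1,\dots,\sigma_{k-1})$.
Displacements are written $\delta=(\delta_z,\delta_\sigma)$. At the origin, the
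actuated directions will be those with $\delta_z=0$. The size that a candidate
assigns to an unactuated direction $y\in\R^k$ is then
\[
\bar V(y)=\min_{\delta_\sigma}V\big(0,(y,\delta_\sigma)\big).
\]

\begin{theorem}\label{TH1}
Let $N$ be a Minkowski norm on $\R^k$, or the $p$-norm with $1<p<\infty$. There
is a smooth system (\ref{dynamics}) with $n=k^2$, $m=k^2-1$,
$f(z,\sigma)=(-z,0)$ and $\im B(0)=\{\delta_z=0\}$ such that
\begin{itemize}
\item[(a)] it has a CCM that is admissible with every rate $\lambda<1$;
\item[(b)] every CCM satisfies $\bar V=\psi\circ N$ for some strictly increasing
function $\psi$.
\end{itemize}
If $N$ is a Minkowski norm, the metric in (a) is smooth for $\delta\neq0$ and is
a Minkowski norm on each tangent space. In that case (b) holds for every CCM on
a neighbourhood of the compact set $\{z=0,\ |\sigma|^2\leq k-1\}$.
\end{theorem}

The idea is as follows. At $\sigma=0$, every covector in the $z$ variables is
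unactuated. Moving $\sigma$ outwards along a ray selects one of them. Far from
the origin, the inputs carry the selected covector around the dual unit sphere
of $N$, after which it can be brought back along another ray. A CCM must give
the covector the same size throughout. We describe the system and then prove the
theorem.

\subsection{System Construction}\label{construction}

Let $Y=\R^k\setminus\{0\}$ if $N$ is a Minkowski norm. Otherwise, let $Y$ be the
set of vectors with no zero entry. We begin by extending $N$ to matrices.

\begin{lemma}\label{extension}
There is a norm $F_0$ on $\R^{k\times k}$ such that $V_0=F_0^2/2$ is $C^1$ and
strictly convex,
\[
V_0(XO)=V_0(X),\qquad V_0(y,0)=N(y)^2/2
\]
for all $X$, all $y$ and all orthogonal $O$, and $V_0$ is smooth with positive
definite Hessian near $(y,0)$ for each $y\in Y$. If $N$ is a Minkowski norm, so
is $F_0$.
\end{lemma}

\begin{proof}
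For the $p$-norm, take $F_0(X)^p=\sum_i|X_i|^p$, where $X_i$ are the rows. This
sum is $C^1$ and strictly convex, and it is smooth with positive definite
Hessian where no row vanishes. The same then holds for $V_0$.

For a Minkowski norm, put $\tilde V(X)=\frac12\mathbb E\,N(X\gamma)^2$, with
$\gamma$ a standard Gaussian vector. Both identities hold for $\tilde V$. The
Hessian of $N^2$ is bounded, uniformly positive definite and continuous away
from zero, and $X\gamma\neq0$ almost surely if $X\neq0$. By dominated
convergence, $\tilde V$ is $C^2$ with positive definite Hessian away from zero.

It remains to smooth $\tilde V$. Approximate it in $C^2$ on the unit sphere by
smooth functions $V_j$, average these over $O$, and extend them with degree two.
The errors $e_j(y)=N(y)^2/2-V_j(y,0)$ are smooth and even, and tend to zero in
$C^2$ on $|y|=1$. Near the matrices of rank one, the top eigenvalue of
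$XX\tran$ is simple, with a unit eigenvector $\pm y(X)$ that depends smoothly on
$X$. Let $\zeta$ be a smooth invariant cutoff of degree zero, supported in that
region and equal to one at rank one. Then
\[
V_j(X)+\zeta(X)\,|X|^2e_j(y(X))
\]
is smooth away from zero, satisfies both identities, and converges to
$\tilde V$ in $C^2$ on the sphere. Take it as $V_0$ for large $j$.
\end{proof}

The system is now built in four steps.

\emph{1) Isometric inputs.} Let $B_0$ have as columns $b^0_i$ the $k(k-1)$
coordinate translations of $\sigma$ and the $k-1$ rotations $\dot z=\sigma_j$,
$\dot\sigma_j=-z$. Regard $V_0$ as a metric independent of $x$. Then
\begin{equation}
\Lie_{B_0}V_0=0,\qquad
\im B_0=\{\delta:\delta_z\in\im\sigma\}. \label{B0}
\end{equation}

\emph{2) The selected covector.} For $\sigma$ of full rank, let $\nu(\sigma)$ be
the positive multiple of $y\mapsto\det(\sigma,y)$ that has dual norm one. Let
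$r(\sigma)$ be the vector with $N(r)=\nu r=1$, and let $U$ be the open cone on
which $r\in Y$. On $U$, both $\nu$ and $r$ are smooth and constant along rays.
Since $\nu=\ud N(r)$ and $N(r)=1$, we have $\nu\,\ud r=0$, and hence
\begin{equation}
(\ud\nu)\,r=0. \label{legendre}
\end{equation}

If $N$ is a Minkowski norm, let $\mathcal S$ be the set of $\sigma$ with
orthonormal columns. Otherwise, let $\mathcal S$ consist of the matrices
$\sigma/\prod_i|\nu_i(\sigma)|$, where $\sigma\in U$ has orthonormal columns. In
both cases $\mathcal S\subset U$ is closed in $\R^{k\times(k-1)}$. Choose a
smooth function $\chi(\sigma)$, equal to one on $\mathcal S$, whose closed
support lies in $U$.

\emph{3) A shear.} For $\sigma\in U$, define a vector field and three one-forms
by
\[
R=(r,0),\quad \eta_0=\nu\,\ud z,\quad \omega=\chi\,(\ud\nu)z,\quad
\eta=\eta_0+\omega .
\]
For $w\in\R^{k\times(k-1)}$, let $E(\sigma,w)=\chi\, r\,\ud\nu(w)$. This is a
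$k\times k$ matrix, linear in $w$, which we extend by zero outside $U$. Put
\[
T(x)\delta=\big(\delta_z+E(\sigma,\delta_\sigma)z,\ \delta_\sigma\big).
\]
On $U$ we have $T\delta=\delta+\omega(\delta)R$ and
$T^{-1}\delta=\delta-\omega(\delta)R$.

\emph{4) The choice of inputs.} On $U$, let $g_0$ be the Hessian of $V_0$ at
$R$, and put
\[
\Gamma_{ij}=g_0(b^0_i,b^0_j),\qquad \Omega_{ij}=\ud\omega(b^0_i,b^0_j).
\]
The $b^0_i$ form a basis of $\ker\eta_0$, so $\Gamma$ is positive definite. The
integral curves of $R$ are straight lines, and each crosses $\{\nu z=0\}$ once.
Hence the linear equation
\begin{equation}
\partial_R\beta=\Gamma^{-1}\Omega\,\beta,\qquad \beta=I\text{ on }\{\nu z=0\},
\label{beta}
\end{equation}
has a smooth, invertible solution. It equals $I$ off the support of $\chi$, and
we extend it by $I$ outside $U$. The input matrix, and the metric for part (a),
are
\begin{equation}
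B=T^{-1}B_0\beta,\qquad V(x,\delta)=V_0(T(x)\delta). \label{system}
\end{equation}

\subsection{Existence of a Metric}\label{existence}

\begin{proof}[Proof of Theorem~\ref{TH1}(a)]
The regularity of $V$ follows from Lemma~\ref{extension}. Let $F=\sqrt{2V}$.
Along a path with given initial point and bounded length,
$|\dot\sigma|\leq CF$, so $\sigma$ is bounded. Then $|\dot z|\leq C'(1+|z|)F$,
so $z$ is bounded too. Thus $F$ is complete.

It remains to prove (\ref{ratio}) and
\begin{equation}
V_\delta B=0\implies \Lie_BV=0,\quad \Lie_fV=-2V. \label{goal}
\end{equation}
Off the support of $\chi$ we have $V=V_0$ and $B=B_0$, so $\Lie_BV=0$. There
$V_\delta B=0$ implies $V_{\delta_\sigma}=0$, and Euler's identity gives
$\Lie_fV=-V_{\delta_z}\delta_z=-2V$.

Now let $\sigma\in U$. The flow of $R$ fixes $\sigma$ and adds a multiple of $r$
to $z$. By (\ref{legendre}), it preserves $\eta_0$ and $\omega$. Since
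$\eta_0(R)=1$ and $\omega(R)=0$, Cartan's formula gives
\begin{equation}
\ud\eta_0(R,\cdot)=\ud\omega(R,\cdot)=0. \label{reeb}
\end{equation}
As $V_0$ is even in $\delta_\sigma$, its differential at $R$ is $\eta_0$. So at
$\delta=R$, the function $V$ has value $1/2$, differential $\eta$ and Hessian
$g=g_0(T\cdot,T\cdot)$. The columns of $B$ form a basis of $\ker\eta$. By strict
convexity, $V_\delta B=0$ exactly when $\delta\in\R R$.

Differentiate the identities $V(x,R(x))=1/2$ and $V_\delta(x,R(x))=\eta$ along a
vector field $b$, and substitute in the definition of $\Lie_bV$. This gives
\begin{align}
(\Lie_bV)(x,R)&=\eta([R,b]), \label{jet0}\\
(\Lie_bV)_\delta(x,R)&=\Lie_b\eta+g([R,b],\cdot). \label{jet1}
\end{align}
Since $[R,f]=-R$, (\ref{jet0}) gives $\Lie_fV=-1=-2V$ at $\delta=R$. Formula
(\ref{jet1}) also holds for $V_0,\eta_0,g_0$, and with (\ref{B0}) it gives
\begin{equation}
\ud\eta_0(b^0_j,\cdot)+g_0([R,b^0_j],\cdot)=0. \label{killjet}
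\end{equation}

Let $b=T^{-1}\tilde b$ be a column of $B$, where $\tilde b=\sum_j\beta_jb^0_j$
and $(\beta_j)$ is a column of $\beta$. Since $\eta(b)=0$ and $\Lie_R\eta=0$,
the right side of (\ref{jet0}) is zero. We also have
$\Lie_b\eta=\ud\eta(b,\cdot)$ and, because $\Lie_R\omega=0$,
$T[R,b]=[R,\tilde b]$. By (\ref{reeb}) and (\ref{killjet}), the value of
(\ref{jet1}) on a vector $T^{-1}v$ is
\begin{multline*}
\ud\eta(\tilde b,v)+g_0([R,\tilde b],v)\\
=\sum_j\Big(\beta_j\,\ud\omega(b^0_j,v)+(\partial_R\beta_j)\,g_0(b^0_j,v)\Big).
\end{multline*}
For $v=b^0_i$, this vanishes by (\ref{beta}). For $v=R$, it vanishes by
(\ref{reeb}) and $g_0(R,\cdot)=\eta_0$. These vectors form a basis.

Hence $\Lie_BV$ vanishes to second order at $\delta=R$. It is even and
homogeneous, so the same is true at every nonzero multiple of $R$. This proves
(\ref{goal}). Near such a multiple,
\[
|\Lie_BV|\leq C\dist(\delta,\R R)^2,\qquad
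|V_\delta B|\geq c\,\dist(\delta,\R R),
\]
locally uniformly in $x$. The second inequality holds because the $n-1$
covectors $g(b_i,\cdot)$ are independent. At all other $\delta$ we have
$V_\delta B\neq0$, so (\ref{ratio}) follows.
\end{proof}

\subsection{Uniqueness of the Unactuated Norm}\label{uniqueness}

\begin{proof}[Proof of Theorem~\ref{TH1}(b)]
Let $V$ now be any CCM on a neighbourhood of
$\{(0,t\sigma):\sigma\in\mathcal S,\ 0\leq t\leq1\}$. For $a>0$ and a nonzero
covector $\xi$ on $\R^k$, define
\[
\mu_a(\sigma,\xi)=\min\big\{V\big((0,\sigma),\delta\big):\xi\delta_z=a\big\}.
\]
The minimum exists and is continuous, since $V\geq c_1F^q$. We claim that
$\mu_a$ is constant along every $C^1$ curve $(\sigma(t),\xi(t))$ in its domain
with
\begin{equation}
\xi\sigma=0,\qquad \dot\xi=\xi E(\sigma,\dot\sigma). \label{abnormal}
\end{equation}

At a minimiser, $V_{\delta_\sigma}=0$ and $V_{\delta_z}$ is a multiple of $\xi$.
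As $T=I$ at $z=0$, (\ref{B0}) and $\xi\sigma=0$ give $V_\delta B=0$. For
constant $w$, apply (\ref{equality}) to the field
\[
b_w=T^{-1}(0,w)=(-E(\sigma,w)z,\ w).
\]
At every minimiser, we obtain
\begin{equation}
\Lie_{b_w}V=V_\sigma w-V_{\delta_z}E(\sigma,w)\delta_z=0. \label{transport}
\end{equation}
Let $\dot\Phi=-E(\sigma,\dot\sigma)\Phi$ and $\Phi(0)=I$. Then $\xi\Phi$ is
constant. Along the curve, $\mu_a$ is therefore the minimum of
\[
G(t,y,\delta_\sigma)=V\big((0,\sigma(t)),(\Phi(t)y,\delta_\sigma)\big)
\]
over the fixed set $\{\xi(0)y=a\}$. The minimisers are locally bounded and $G$
is $C^1$, so $\mu_a$ is locally Lipschitz in $t$. Wherever it is differentiable,
its derivative equals $G_t$ at any minimiser. This is (\ref{transport}) with
$w=\dot\sigma$, and the claim follows.

Two kinds of curve satisfy (\ref{abnormal}). The first is a ray $t\sigma$,
$0\leq t\leq1$, with $\sigma\in\mathcal S$ and constant $\xi=\nu(\sigma)$. Here
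$E=0$, because $\nu$ is constant along rays. The second is any curve in
$\mathcal S$, with $\xi=\nu(\sigma(t))$. Here $\xi E=\ud\nu(\dot\sigma)$,
because $\chi=\nu r=1$. Together they show that $\mu_a(0,\nu(\sigma))$ is
constant along curves in $\mathcal S$.

The map $\nu:\mathcal S\to\nu(\mathcal S)$ has smooth local sections, obtained
from oriented orthonormal bases of $\ker\xi$. Hence $\mu_a(0,\cdot)$ is locally
constant on $\nu(\mathcal S)$. This set is either the whole dual unit sphere, or
that sphere without the coordinate hyperplanes. In both cases the continuous
function $\mu_a(0,\cdot)$ takes finitely many values on the sphere, which is
connected. It is therefore a constant, which we call $\psi(a)$. Put $\psi(0)=0$.

The function $V(0,\cdot)$ has no critical point $\delta\neq0$. Indeed $f(0)=0$,
so at such a point (\ref{ccm}) with $u=0$ would read $0<0$. Its minimum over a
half-space $\{\xi\delta_z\geq a\}$ is thus attained only on the boundary. This
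shows that $\psi$ is strictly increasing.

Finally, let $N(y)=a>0$, and choose $\xi$ of dual norm one with $\xi y=a$. Then
\begin{equation}
\bar V(y)\geq\mu_a(0,\xi)=\psi(N(y)). \label{lower}
\end{equation}
Choose $y'$ with $\xi y'=a$ and $\bar V(y')=\psi(a)$. Applying (\ref{lower}) to
$y'$ gives $N(y')\leq a$. The balls of $N$ are strictly convex, so $y'=y$. Hence
equality holds in (\ref{lower}).
\end{proof}

\begin{remark}
The symmetry of $N$ is necessary. If $V(x,\delta)$ is a CCM, so is
$V(x,-\delta)$, and therefore no system can force an asymmetric norm.
\end{remark}

\begin{remark}
Bounded inputs give an approximate version of (b). Let $N$ be a Minkowski norm,
and suppose $V=F^2/2$ satisfies (\ref{ccm}) only for $|u|\leq\bar u$. At the
minimisers above, $\Lie_fV=-2V$ and $\beta=I$. So (\ref{transport}) becomes
$|\Lie_{b_w}V|\leq2V|w|/\bar u$, and $\log\mu_a$ changes at rate at most
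$2|\dot\sigma|/\bar u$. The set $\mathcal S$ is compact and connected. Any two
dual unit covectors are therefore joined by two rays and a curve in
$\mathcal S$, of total length at most some $L_k$. Let $\bar F=\sqrt{2\bar V}$,
with dual $\bar F^*$. Since $2\mu_1(0,\xi)=\bar F^*(\xi)^{-2}$, duality gives
\[
\max_{y\neq0}\frac{\bar F(y)}{N(y)}\leq
e^{L_k/\bar u}\min_{y\neq0}\frac{\bar F(y)}{N(y)}.
\]
\end{remark}

Theorem~\ref{TH1} turns irregularity of $N$ into irregularity of every CCM.

\begin{corollary}\label{COR1}
Let $V$ be a CCM to which Theorem~\ref{TH1}(b) applies.
\begin{itemize}
\item[(i)] If $N$ is not semialgebraic, then $V(0,\cdot)$ is not semialgebraic,
and it is not smooth on any neighbourhood of $\delta=0$.
\item[(ii)] If $N$ is the $p$-norm with $1<p<2$, then $V(0,\cdot)$ is not $C^2$
on $\{\delta\neq0\}$.
\end{itemize}
\end{corollary}

\begin{proof}
The unit ball of $N$ is the projection of $\{V(0,\cdot)\leq\psi(1)\}$. This
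gives the first part of (i). Suppose next that $V(0,\cdot)$ is smooth near zero.
It lies between two positive multiples of $|\delta|^q$, so $q$ is an integer and
the first nonzero Taylor term is a positive definite form $P$ of degree $q$. As
$t\to0$, the functions $t^{-q}V(0,t\delta)$ converge to $P$ locally uniformly,
and they are uniformly coercive. Thus
\[
\min_{\delta_\sigma}P(y,\delta_\sigma)=\lim_{t\to0}t^{-q}\psi(tN(y)).
\]
The left side is homogeneous, and the right side depends only on $N(y)$. Both
therefore equal $cN(y)^q$ with $c>0$, so $N$ is semialgebraic.

For (ii), suppose $V(0,\cdot)$ is $C^2$ away from zero. Let $e_1$ be the first
basis vector, let $w$ attain $\bar V(e_1)$, and put $\phi(y)=V(0,(y,w))$. Then
$\phi\geq\psi\circ N$, with equality at $e_1$. Also $\ud\phi(e_1)\neq0$, since
$V(0,\cdot)$ has no nonzero critical point. So the set $\{\phi\leq\psi(1)\}$,
which lies in the unit ball of $N$, contains a Euclidean ball whose boundary
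passes through $e_1$. This is impossible, as $N(1-ct^2,t,0,\dots,0)>1$ for each
fixed $c$ and small $t>0$.
\end{proof}

\begin{example}
Take $k=2$, so that there are four states and three inputs. For $p=4$, the
function $F^4$ from (\ref{system}) is smooth everywhere and meets every
hypothesis of \cite[Th.~1]{Chaffey2018}. The system forces
$\bar V$ to be a function of $y_1^4+y_2^4$, the metric chosen for illustration
in \cite[Ex.~1]{Chaffey2018}. In particular, it has no Riemannian CCM.

For $1<p<2$, the system is exponentially controllable to every trajectory by
Proposition~\ref{PROP1}. By Corollary~\ref{COR1}(ii), no CCM meets the
smoothness hypothesis of \cite[Th.~1]{Chaffey2018}, even if that hypothesis is
imposed only for $\delta\neq0$.
\end{example}

\section{A Polynomial System}\label{poly}

The cutoff $\chi$ is not essential. In this section $z,\sigma\in\R^2$ have
scalar entries $z_i,\sigma_i$. Put $\rho=|\sigma|$,
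$J\sigma=(-\sigma_2,\sigma_1)\tran$ and
\[
W(\sigma)=\rho^2\sigma+\tfrac12\sigma_1\sigma_2\,J\sigma .
\]
Consider the polynomial system with inputs $u\in\R^2$ and $v\in\R$ given by
\begin{equation}
\begin{aligned}
\dot z&=-z+\sigma v+\rho^{28}(\sigma_1u_2-\sigma_2u_1)\,JWW\tran z,\\
\dot\sigma&=u .
\end{aligned}\label{polysys}
\end{equation}

\begin{theorem}\label{TH2}
After an invertible, real analytic change of inputs, (\ref{polysys}) has a CCM
that is smooth for $\delta\neq0$ and admissible with every rate $\lambda<1$.
However, let $V$ be any CCM of (\ref{polysys}) on a neighbourhood of the disc
$\{z=0,\ |\sigma|\leq1\}$. Then $V(0,\cdot)$ is neither semialgebraic nor smooth
near $\delta=0$.
\end{theorem}

This excludes polynomial and rational metrics of every degree, and metrics whose
Legendre dual is polynomial, whatever their dependence on $x$. It also excludes
every function satisfying the hypotheses of \cite[Th.~1]{Chaffey2018} as they
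are stated there.

\begin{proof}
For a $2\times2$ matrix $P$ with first row $P_1$, put
\[
F_0^*(P)=|P|\,e^{\varphi(P)},\qquad \varphi(P)=\frac{|P_1|^2}{4|P|^2}.
\]
Along any great circle, $\varphi=c+c'\cos2(t-t_0)$ with $|c'|\leq1/8$. Hence
$(e^\varphi)''+e^\varphi>0$ there, and $F_0^*$ is a Minkowski norm. It is
invariant under $P\mapsto PO$. Let $F_0$ be its dual, and let $N$ be the dual of
$N^*(\xi)=F_0^*(\xi,0)$. Since $F_0^*$ is convex and even in its second column,
$F_0(y,0)=N(y)$. So $F_0$ has the properties in Lemma~\ref{extension}. The norm
$N$ is not semialgebraic, because $N^*(\xi)=\exp(\xi_1^2/4)$ on the unit circle.

We follow Section~\ref{construction}, with $U=\{\sigma\neq0\}$ and
$\mathcal S=\{\rho=1\}$, but take $\chi=\rho^{36}$. Let
$\ell=N^*(J\sigma)=\rho\exp(\sigma_2^2/(4\rho^2))$. Differentiation gives
\begin{gather*}
\ud\log\ell=\frac{W\tran\ud\sigma}{\rho^4},\qquad
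\nu=\frac{(J\sigma)\tran}{\ell},\qquad r=\frac{\ell\,JW}{\rho^4},\\
\ud\nu=-\frac{\sigma_1\,\ud\sigma_2-\sigma_2\,\ud\sigma_1}{\ell\rho^4}\,W\tran .
\end{gather*}
The factor $\ell$ cancels in $E$, leaving
\[
E(\sigma,w)=-\rho^{28}(\sigma_1w_2-\sigma_2w_1)\,JWW\tran .
\]
Let $\hat B_0$ have columns $(0,e_1)$, $(0,e_2)$ and $(\sigma,0)$. The input
matrix of (\ref{polysys}) is $T^{-1}\hat B_0$. Moreover $B_0=\hat B_0Q$, where
$Q$ and $Q^{-1}$ are affine functions of $z$ alone.

The proof in Section~\ref{uniqueness} used only the image of the input matrix at
$z=0$, the fields $b_w$, the drift, and $\chi=1$ on $\mathcal S$. It therefore
applies, and Corollary~\ref{COR1}(i) gives the negative assertion.

For the positive assertion, the proof of completeness is unchanged, and the rest
of Section~\ref{existence} applies where $\sigma\neq0$. We must extend $\beta$
to $\sigma=0$ and check (\ref{ratio}) and (\ref{goal}) there. Write $\Pi$ for a
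matrix of polynomials, which may change from one occurrence to the next. Define
$\hat\Gamma,\hat\Omega$ from $\hat B_0$ as in step 4. Then
$\Gamma^{-1}\Omega=Q^{-1}\hat\Gamma^{-1}\hat\Omega Q$.

The subspace $\im\hat B_0$ is the $g_0$-orthogonal complement of the unit vector
$R$, so
\[
\hat B_0\hat\Gamma^{-1}\hat B_0\tran=g_0^{-1}-RR\tran .
\]
Here $g_0^{-1}$ is the Hessian of $(F_0^*)^2/2$ at $(J\sigma,0)$. Both terms on
the right have the form $\ell^2\rho^{-8}\Pi(\sigma)$, and $\hat B_0$ has a left
inverse of the form $\rho^{-2}\Pi(\sigma)$. Hence
$\hat\Gamma^{-1}=\ell^2\rho^{-12}\Pi(\sigma)$. Next,
\[
\omega=-\ell^{-1}\rho^{32}(W\tran z)(\sigma_1\,\ud\sigma_2-\sigma_2\,\ud\sigma_1),
\]
so $\hat\Omega=\ell^{-1}\rho^{28}\Pi$, with $\Pi$ affine in $z$. Altogether,
$\Gamma^{-1}\Omega=\ell\rho^{16}\Pi$, with $\Pi$ of degree at most three in $z$.

To solve (\ref{beta}) at $(z,\sigma)$, we integrate along the segment
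\[
z(s)=z-(1-s)(\nu z)r,\qquad 0\leq s\leq1,
\]
where $(\nu z)r=\rho^{-4}((J\sigma)\tran z)JW$. Along it, the equation is
\[
\partial_s\beta=(\nu z)\,(\Gamma^{-1}\Omega)(z(s),\sigma)\,\beta
=\rho^4\,\Pi(s,z,\sigma)\,\beta ,
\]
with $\beta=I$ at $s=0$. Its value at $s=1$ is invertible and real analytic on
all of $\R^4$, and $\beta-I$ is divisible by $\rho^4$. The required change of
inputs is $Q\beta$.

Take $B$ and $V$ from (\ref{system}). For $\delta\neq0$, both $B-B_0$ and
$V-V_0$ are $\rho^4$ times smooth functions. So (\ref{goal}) holds at
$\sigma=0$, as it does for $B_0,V_0$. By (\ref{B0}), $\Lie_BV$ and its
derivatives in $\delta$ are $O(\rho^3)$. Now let $z$ be bounded,
$0<\rho\leq1$ and $|\delta|=1$. The second order vanishing on $\R R$ gives
\[
|\Lie_BV|\leq C\rho^3\dist(\delta,\R R)^2 .
\]
The singular values of $\hat B_0$ are $1,1,\rho$. The map
$\delta\mapsto\ud V_0(T\delta)$ is uniformly bi-Lipschitz and sends $\R R$ onto
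$\R\eta_0$, the annihilator of $\im\hat B_0$. Therefore
\[
|V_\delta B|=|\ud V_0(T\delta)\hat B_0Q\beta|\geq c\,\rho\,\dist(\delta,\R R),
\]
and (\ref{ratio}) follows.
\end{proof}

\section{Killing Input Fields}\label{killing}

The strong conditions of \cite{Manchester2017} require the input fields to be
Killing, that is, $\Lie_BV=0$ identically. Our last result shows that no example
like Theorem~\ref{TH2} has a smooth, symmetric metric of this kind. The proof
uses moments of the dual norm, in the manner of the $L_p$ centroid bodies of
\cite{Lutwak1997} and the Binet-Legendre metric of \cite{Matveev2012}.

\begin{proposition}\label{PROP2}
Let $F$ be smooth for $\delta\neq0$ and a Minkowski norm on each tangent space.
Suppose $V=F^2/2$ satisfies $\Lie_BV=0$, and satisfies (\ref{ccm}) with
$\alpha(V)=2\lambda V$. Let $\mathcal O$ be a bounded open set. For all large
$j$, there is a positive definite convex form $P_j(x,\cdot)$ of degree $2j$,
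with smooth coefficients, such that $\Lie_BP_j=0$ and (\ref{ccm}) holds on
$\mathcal O$ with $\alpha(P_j)=2j\lambda P_j$.
\end{proposition}

\begin{proof}
Let $H(x,\cdot)$ be the dual norm of $F(x,\cdot)$, and put
\[
P_j(x,\delta)=\frac{\int(\xi\delta)^{2j}e^{-H(x,\xi)}\,\ud\xi}
{\int e^{-H(x,\xi)}\,\ud\xi}.
\]
This expression does not depend on the choice of coordinates. It is therefore
preserved by the local isometries of $F$, and $\Lie_BP_j=0$.

Let $\mathbb E_j$ be the expectation over $|\xi|=1$ with density proportional to
$(\xi\delta/H)^{2j}H^{-n}$. Integrating in the radial variable gives
\begin{align*}
(\log P_j)_\delta&=2j\,\mathbb E_j[\xi/(\xi\delta)],\\
(\log P_j)_x&=-(2j+n)\,\mathbb E_j[H_x/H]+O(1).
\end{align*}
Since $F=\max_\xi\xi\delta/H$, the density concentrates at the two directions
$\pm F_\delta$. At those directions, $\xi/(\xi\delta)=F_\delta/F$ and
$H_x/H=-F_x/F$. Hence the differential of $(\log P_j)/(2j)$ converges to that of
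$\log F$, uniformly for $x\in\overline{\mathcal O}$ and $|\delta|=1$.

On this compact set, $(\log F)_\delta B=0$ implies $\Lie_f\log F<-\lambda$. By
compactness, the same implication holds for $(\log P_j)/(2j)$ when $j$ is large.
\end{proof}

\section{Conclusions}\label{conclusions}

Every symmetric Minkowski norm, and every $p$-norm with $1<p<\infty$, is forced
on the unactuated directions of some smooth system that has a Finsler CCM.
Density of a family of norms, which is enough for switched linear systems, is
not enough for CCMs. The failure of a polynomial search at every degree does not
show that a polynomial system lacks a CCM.

For complete, homogeneous metrics, the smoothness hypothesis of
\cite{Chaffey2018} can be reduced to $C^1$, and doing so strictly enlarges the
class of systems covered.

Our constructions use an input matrix that drops rank. We do not know whether
every Minkowski norm can be forced with an input matrix of constant rank while
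keeping the bound (\ref{ratio}). The norms with $p=1$ and $p=\infty$ are not
Finsler structures in the sense used here, and they remain to be treated.

\end{document}
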